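\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\ee}{\mathbf e}
\newcommand{\nmix}{n_{\rm mix}}
\newcommand{\nrel}{n_{\rm rel}}
\newcommand{\dist}{\mathsf{dist}}

\title{A Sharp Anisotropy Threshold for\\ Stereographic MCMC without a Warm Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stereographic Projection Sampler (SPS) and the Sub-Cauchy Projection Sampler (SCPS) are uniformly ergodic, and they mix in polynomial time from warm starts. We ask whether they mix in polynomial time from every start. For SPS we find a phase transition. Consider a well-conditioned Gaussian or Student's $t$ target on $\R^d$ with scale matrix $\Sigma$ and $\nu=\gamma d>d$ degrees of freedom. Put $K=\lambda_{\max}(\Sigma)\operatorname{tr}(\Sigma^{-1})/d$ and $K_*=2\nu/(d+\nu)$, so that $K_*=2$ for Gaussians. If $K\le K_*$, SPS mixes in $\mathcal O(d\log d)$ steps from every point. If $K$ exceeds $K_*$ by a constant, its worst-case mixing time and its relaxation time are exponential in $d$, for every projection scale and every step size. We determine the exponent near the threshold; for Gaussians it is asymptotic to $d(K-2)^3/54$. SCPS has no threshold and mixes in $\mathcal O(d\log d)$ steps from every point. The upper bounds hold for a class of log-concave and $\kappa$-concave targets with no symmetry assumption.
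\end{abstract}

\tableofcontents

\section{Introduction}

The Stereographic Projection Sampler (SPS) of \citet{YLR} carries a target $\bar\pi$ on $\R^d$ to the sphere and runs Random Walk Metropolis (RWM) there. Infinity is sent to the north pole, so even very remote points lie at a bounded distance from the bulk. The Sub-Cauchy Projection Sampler (SCPS) of \citet{GLRY} projects from a point inside the sphere, and infinity becomes the rim of a spherical cap. Both samplers have a projection scale $R$ and a step size $h$.

Two kinds of guarantee are known. The first is uniform ergodicity. On a Student's $t$ target with $\nu$ degrees of freedom, it holds for SPS exactly when $\nu\ge d$ \citep[Theorem 2.1]{YLR} and for SCPS exactly when $\nu\ge1$ \citep[Theorem 1]{GLRY}. These results cover every starting point but do not track the dimension. The second is due to \citet{MFY}. For regular $\kappa$-concave targets with $|\kappa|=\mathcal O(1/d)$, they prove that both samplers mix in $\mathcal O(d^2\log d)$ steps when $R\asymp\sqrt d$ and $h\asymp1/d$. They obtain $\mathcal O(d\log d)$ for radial targets under a curvature condition. These bounds track the dimension but need a warm start.

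Existing evidence suggests that the two guarantees should combine. \citet{YLR} argue informally that SPS leaves the tails of a standard Gaussian in a bounded number of steps, and their comparisons in stationarity favor SPS over Euclidean RWM. \citet{WARY} find that tuned SPS and SCPS have the same limiting expected squared jumping distance on product targets. For a different sampler based on compactification, \citet{BM} give polynomial cold-start bounds, which depend on the starting point.

\textbf{We ask whether SPS and SCPS mix in polynomial time uniformly over the starting point.} For a reversible kernel $T$ with invariant law $\pi$, we study the worst-case mixing time and the relaxation time,
\[
\nmix=\min\Big\{j:\sup_u\|T^j(u,\cdot)-\pi\|_{\rm TV}\le\tfrac14\Big\},
\qquad
\nrel=\big(1-\|T\|_{L^2_0(\pi)}\big)^{-1}.
\]
Here $L^2_0$ consists of the mean-zero functions. Uniform ergodicity is the statement $\nmix<\infty$, and accuracy $\varepsilon$ is reached within $\lceil\log_2(1/\varepsilon)\rceil\nmix$ steps.

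The answer depends on an anisotropy parameter $K\ge1$. For an elliptical target, $K$ is the mean eigenvalue of the precision matrix divided by its smallest eigenvalue. With $\kappa=-1/\nu$, the critical value is
\begin{equation}\label{eq:Kstar}
K_*=\frac{2\nu}{d+\nu}=\frac{2}{1+d|\kappa|}.
\end{equation}
It equals $2$ for Gaussians and decreases to $1$ at $\nu=d$, the boundary of uniform ergodicity.

\paragraph{Motivating examples.}
The slow regime contains very ordinary targets. One is a stationary Gaussian AR(1) sequence with correlation above $2-\sqrt3\approx0.27$. There the relaxation time of SPS is exponential for all $R$ and $h$, whereas that of Euclidean RWM is $\mathcal O(d)$ \citep{ALPW}. Under the usual tuning, SPS is also exponentially slow on some products of identical skew-normal laws, whose covariance is a multiple of the identity.

\paragraph{Main contributions.}
\begin{enumerate}
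\item For $K\le K_*+\mathcal O(d^{-1/3})$, SPS mixes in $\mathcal O(d\log d)$ steps from every point (Theorem~\ref{thm:upper}). This is the order that \citet{MFY} obtain for radial targets from warm starts.
\item For elliptical targets with $K>K_*$, SPS needs at least $c\exp\{cd(K-K_*)^3\}$ steps for every $R$ and $h$ (Theorem~\ref{thm:lower}). The exponent has the correct order, and we find its leading constant as $K\downarrow K_*$ (Corollary~\ref{cor:sharp}).
\item SCPS mixes in $\mathcal O(d\log d)$ steps from every point for all bounded $K$ (Theorem~\ref{thm:scps}). It was designed for very heavy tails, but in the worst case it is exponentially faster than SPS even on Gaussians.
\item SPS becomes polynomial for all bounded $K$ if it chooses at random between two step sizes (Theorem~\ref{thm:two}). That random step sizes can make Metropolis chains more robust is known in other settings \citep{GLR,Qin}.
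\end{enumerate}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|c|}
\hline
Sampler & Target & $R$ & $h$ & $\nmix$\\\hline
SPS & $K\le K_*$ & $\asymp\sqrt d$ & $\asymp d^{-1}$ & $\mathcal O(d\log d)$\\
SPS & elliptical, $K\ge K_*+c$ & any & any & $e^{\Omega(d)}$\\
SPS & $K$ bounded & $\asymp\sqrt d$ & $d^{-1}$ or $d^{-3/2}$ & $\mathcal O(d^2\log d)$\\
SCPS & $K$ bounded & $\asymp\sqrt d$ & $\asymp d^{-1}$ & $\mathcal O(d\log d)$\\\hline
\end{tabular}
\caption{Worst-case mixing times on well-conditioned targets with $\nu/d\in(1,\infty]$ fixed.}
\end{table}

Our targets satisfy a global two-sided Hessian bound, which is more than \citet{MFY} assume. Our lower bound comes from a region of very small probability, so it is consistent with their warm-start results.

\paragraph{Proof techniques.}
\citet{MFY} remove a neighborhood of infinity and bound its probability. We have to analyze the chain inside that neighborhood. The following picture explains the threshold. Near the north pole, SPS is a random walk in the inverted coordinate $x/|x|^2$. In high dimensions its steps are nearly tangent to the level sets of the target, so the sign of their mean curvature decides whether a typical step goes uphill or downhill. The inverse of an ellipse about its center is convex exactly when the ratio of the squared axes is at most $2$. Beyond that ratio it has a dent on the long axis, and from the dent almost every proposal is rejected. A smaller step size only moves the trap farther out.

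For the upper bounds we estimate the acceptance probability everywhere and prove a Gaussian isoperimetric inequality on the sphere. We combine the two by the conductance method of \citet{LS}, in the profile form of \citet{GMT}, \citet{CDWY} and \citet{ALPW}. The isoperimetric inequality comes from writing the target as the law of a ratio of coordinates of a log-concave vector, an idea familiar from the ratio-of-uniforms method \citep{KM}. Deducing slow mixing from a point of low acceptance is standard \citep{RT,LST}. The work here is to find such a point for all $R$ and $h$, and to match its acceptance probability with an upper bound on the mixing time.

\paragraph{Outline.}
Section~\ref{sec:main} states the results, Section~\ref{sec:samplers} writes the samplers in coordinates, and Section~\ref{sec:examples} gives examples. Section~\ref{sec:overview} states the ingredients of the proofs, and Section~\ref{sec:discussion} lists open questions. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:iso}.

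\paragraph{Notation.}
We write $\bar\pi$ for the Euclidean target and $\pi$ for its image on the sphere, and use the same letters for their densities. The geodesic distance is $\dist$, and $\|\cdot\|$ is the norm of $L^2(\pi)$. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $L,\gamma,c_R,c_h,l_o,\xi$ introduced below, or on $\nu$ in place of $\gamma$ when $\nu$ is fixed. Throughout, $d$ is sufficiently large in terms of these parameters.

\section{Main Results}\label{sec:main}

Fix $L\ge1$, independently of $d$.

\begin{definition}[Well-conditioned targets]\label{def:target}
Let $U\in C^2(\R^d)$ satisfy $U(0)=0$, $\nabla U(0)=0$ and $I\preceq\nabla^2U\preceq LI$. A \emph{well-conditioned target} with tail index $\nu\in(1,\infty]$ is
\[
\bar\pi\propto e^{-U}\quad(\nu=\infty),\qquad\qquad
\bar\pi\propto V^{-(d+\nu)},\quad V=\sqrt{\nu+2U}\quad(\nu<\infty),
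\]
where in the second case $V$ is assumed to be convex. Its \emph{anisotropy} is
\[
K=\frac1d\sup_x\Delta U(x)\in[1,L].
\]
The target is \emph{elliptical} if $U(x)=\frac12x^\top\Sigma^{-1}x$ with $\lambda_{\max}(\Sigma)=1$.
\end{definition}

These targets are $\kappa$-concave with $\kappa=-1/\nu$ \citep{Borell}. The elliptical ones are the Gaussian and Student's $t$ distributions with condition number at most $L$. The normalization of $\Sigma$ is harmless, since rescaling $x$ amounts to rescaling $R$.

\subsection{The threshold for SPS}

In all statements about SPS we take $\nu=\gamma d$ with $\gamma\in(1,\infty]$ fixed, so that $K_*\in(1,2]$. Define
\[
\Lambda(\eta)=\frac{\eta_+^3}{27K_*(K_*-1)^3},\qquad \Lambda_K=\Lambda(K-K_*).
\]

\begin{theorem}[Upper bound for SPS]\label{thm:upper}
Let $\bar\pi$ be well conditioned. Fix $c_R,c_h>0$, and run SPS with $R=c_R\sqrt d$ and $h=c_h/d$.
\begin{enumerate}[label=(\roman*)]
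\item We have $\nrel\le Cd\,e^{Cd\Lambda_K}$ and $\nmix\le Cd\log d\;e^{Cd\Lambda_K}$. In particular, $\nmix=\mathcal O(d\log d)$ when $K\le K_*+\mathcal O(d^{-1/3})$.
\item For every $\xi\in(0,1)$ there is $\eta_0>0$, independent of $d$, such that $K\le K_*+\eta_0$ implies
\[
\max\{\nrel,\nmix\}\le d^Ce^{(1+\xi)d\Lambda_K}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound for every tuning]\label{thm:lower}
Let $\bar\pi$ be elliptical with $K>K_*$, and run SPS with any $R>0$ and $h>0$. The following hold with constants independent of $R$ and $h$.
\begin{enumerate}[label=(\roman*)]
\item We have $\min\{\nrel,\nmix\}\ge c\,e^{cd\Lambda_K}$.
\item For every $\xi\in(0,1)$ there is $\eta_0>0$, independent of $d$, such that $K\le K_*+\eta_0$ implies
\[
\min\{\nrel,\nmix\}\ge c\,e^{(1-\xi)d\Lambda_K}.
\]
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. Together they give the following.

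\begin{corollary}[The phase transition]\label{cor:sharp}
For a sequence of elliptical targets, let $\nmix^\star=\inf_{R,h}\nmix$ be the mixing time of optimally tuned SPS. Then $\nmix^\star$ is polynomially bounded if and only if
\[
K\le K_*+\mathcal O\big((\log d/d)^{1/3}\big).
\]
If $d(K-K_*)^3/\log d\to\infty$, then $\log\nmix^\star\asymp d(K-K_*)^3$. If in addition $K\to K_*$, then
\[
\log\nmix^\star\sim\frac{d\,(K-K_*)^3}{27K_*(K_*-1)^3}.
\]
The same statements hold for the relaxation time.
\end{corollary}

\subsection{Samplers without a threshold}

\begin{theorem}[SCPS from every starting point]\label{thm:scps}
Let $\bar\pi$ be well conditioned. Fix an observer latitude $l_o\in[1,2)$ and $c_R,c_h>0$. Run SCPS with $R=c_R\sqrt{\min\{\nu,d\}}$ and $h=c_h/d$.
\begin{enumerate}[label=(\roman*)]
\item If $\nu=\gamma d$ with $\gamma\in(0,\infty]$ fixed, then $\nrel=\mathcal O(d)$ and $\nmix=\mathcal O(d\log d)$.
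\item If $\nu\in(1,\infty)$ is fixed, then $\nrel=\mathcal O(d^2)$ and $\nmix=\mathcal O(d^2\log d)$.
\end{enumerate}
\end{theorem}

For comparison with (ii), the warm-start exponent for Student's $t$ targets in \citet[Corollary 4.1]{MFY} exceeds $3\nu/(\nu-1)$.

\begin{theorem}[SPS with two step sizes]\label{thm:two}
In the setting of Theorem~\ref{thm:upper}, let each iteration use step size $c_h/d$ or $d^{-3/2}$, independently and with equal probabilities. Then $\nmix=\mathcal O(d^2\log d)$ for all $K\in[1,L]$.
\end{theorem}

These two theorems are also proved in Appendix~\ref{app:main}.

\section{The projection samplers in coordinates}\label{sec:samplers}

\subsection{Projection maps}

We center the unit sphere $\mathbb S^d$ at the origin and treat SPS as the case $l_o=2$. Put $p=l_o-1\in[0,1]$ and $\bar R=l_oR$. Write a point of the sphere as $u=(s\ee,w)$, where $\ee\in\R^d$ is a unit vector, $s\ge0$ and $s^2+w^2=1$. Its depth below the observer is $D=D(u)=p-w$, and the state space is $\X=\{D>0\}$. The projection $x$ of $u$ and the transformed density are \citep{GLRY,WARY}
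\begin{equation}\label{eq:proj}
x=r\ee,\qquad r=\frac{\bar Rs}{D},\qquad \pi(u)=\bar\pi(x)\,\frac{\bar R^d(1-pw)}{D^{d+1}}.
\end{equation}
Since $-1\le w<p$, we have
\begin{equation}\label{eq:depth}
D\le1-pw\le2,\qquad 1+\frac{r^2}{\bar R^2}=\frac{1-p^2+2pD}{D^2}\ge\frac1D.
\end{equation}
The projection is a diffeomorphism onto $\R^d$, so $\nmix$ and $\nrel$ may be computed on $\X$.

\subsection{Projection samplers}

The proposal $Q_h(u,\cdot)$ adds a tangent Gaussian vector of covariance $h^2I$ to $u$ and normalizes. Decompose this vector along the southward direction $(w\ee,-s)$ and the subspace $\ee^\perp\subset\R^d$. The proposal is then
\[
v=\frac{\big((s+hZw)\ee+hG,\;w-hZs\big)}{N},\qquad N=\sqrt{1+h^2(Z^2+|G|^2)},
\]
where $Z\in\R$ and $G\in\ee^\perp$ are independent standard Gaussians. The direction $\omega=G/|G|$ is uniform and independent of $(Z,|G|)$. The depth of $v$ is
\begin{equation}\label{eq:Dprime}
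D'=D+\frac{(N-1)w+hZs}{N}.
\end{equation}
If $D'>0$, the projection of $v$ is
\begin{equation}\label{eq:ab}
y=a\ee+b\omega,\qquad a=\frac{\bar R(s+hZw)}{ND'},\qquad b=\frac{\bar Rh|G|}{ND'},
\end{equation}
and $v$ is accepted with probability $\min\{1,\pi(v)/\pi(u)\}$. We write
\[
q=D/D',\qquad \lambda=1/q-1 .
\]
If $D'\le0$, SCPS first relocates $v$ by a stepping-out rule. We use only that the resulting proposal is symmetric \citep[Section 2.2]{GLRY}.

We need two facts from \citet[Proposition 5.6 and Appendix A.4]{MFY}, valid for $h\le(d+1)^{-1/2}$. The symmetric density $Q_h(u,v)$ decreases with $\dist(u,v)$. If $\dist(u,u')=t$, then $Q_h(u,\cdot)$ and $Q_h(u',\cdot)$ are at total variation distance at most $\mathbb P(|Z|\le\tan(t/2)/h)$. Consequently,
\begin{equation}\label{eq:Q}
Q_h(u,v)\le h^{-d},\qquad \|Q_h(u,\cdot)-Q_h(u',\cdot)\|_{\rm TV}\le\dist(u,u')/h.
\end{equation}

\subsection{Identities for SPS}

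Let $p=1$, so that $s^2=D(1+w)$. Put $\vartheta=1-1/N$ and
\begin{equation}\label{eq:defs}
\lambda_1=\frac{\vartheta w}{D},\qquad
\lambda_2=\frac{hZs}{ND},\qquad
\beta=\frac{h^2|G|^2}{2N^2D}=\frac{\vartheta(1-\vartheta/2)}{D(1+Z^2/|G|^2)}.
\end{equation}
Substitution in \eqref{eq:depth}--\eqref{eq:ab} gives
\begin{gather}
\lambda=\lambda_1+\lambda_2,\qquad
\lambda_2=\sqrt{2(1+w)\beta}\,\frac{Z}{|G|},\qquad
2NZs\beta=h|G|^2\lambda_2,\label{eq:id1}\\
r^2+\bar R^2=\frac{2\bar R^2}{D}=\frac{2r^2}{2-D},\qquad
|y|^2+\bar R^2=q(r^2+\bar R^2),\qquad
b^2=q^2\beta(r^2+\bar R^2).\label{eq:id2}
\end{gather}
Set $k=K_*-1\in(0,1]$ and $\chi=k(k+1)/2$. Since $1-k=2d/(d+\nu)$, the Metropolis ratio is
\begin{equation}\label{eq:ratio}
\frac{\pi(v)}{\pi(u)}=q^de^{U(x)-U(y)}\quad(\nu=\infty),\qquad
\frac{\pi(v)}{\pi(u)}=\Big(q^{1-k}\frac{V(x)^2}{V(y)^2}\Big)^{(d+\nu)/2}\quad(\nu<\infty).
\end{equation}
The function $\Lambda$ comes from a one-variable maximization: for $\eta>0$,
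\begin{equation}\label{eq:max}
\max_{t>0}\frac{\eta t-\chi t^2}{\sqrt t}=\frac23\eta\sqrt{\frac{\eta}{3\chi}}=2k\sqrt{2\Lambda(\eta)},
\qquad\text{attained at }t=\frac{\eta}{3\chi}.
\end{equation}

\section{Examples}\label{sec:examples}

\subsection{Autoregressive Gaussian targets}

Let $\bar\pi$ be centered Gaussian with covariance $\Sigma_{ij}=\varrho^{|i-j|}$, where $\varrho\in[0,1)$ is fixed. Its condition number is bounded, and
\[
\lambda_{\max}(\Sigma)\to\frac{1+\varrho}{1-\varrho},\qquad
\frac{\operatorname{tr}\Sigma^{-1}}{d}\to\frac{1+\varrho^2}{1-\varrho^2},\qquad
K\to\frac{1+\varrho^2}{(1-\varrho)^2}.
\]
The last limit equals $2$ at $\varrho=2-\sqrt3$. Below this value, SPS mixes in $\mathcal O(d\log d)$ steps. Above it, optimally tuned SPS needs $e^{\Theta(d)}$ steps. SCPS needs $\mathcal O(d\log d)$ steps in both cases.

\subsection{Product targets}

An elliptical target can be made spherical by preconditioning, and our theorems then apply to whatever anisotropy remains. For other targets, standardizing the mean and covariance need not help. Let $\varphi$ and $F$ be the standard normal density and distribution function.

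\begin{corollary}[Skew-normal products]\label{cor:skew}
Fix $\theta>\sqrt2$ and $x_0\in\R$, and let $\bar\pi(x)\propto\prod_{i=1}^d\varphi(x_i+x_0)F(\theta(x_i+x_0))$. Then SPS with $R=c_R\sqrt d$ and $h=c_h/d$ has $\min\{\nrel,\nmix\}\ge e^{\Omega(d)}$.
\end{corollary}

The proof is in Appendix~\ref{app:sticky}. If $x_0$ places the mode at the origin, this target is well conditioned with $L=1+\theta^2$, so SCPS mixes in $\mathcal O(d\log d)$ steps.

\section{Overview of proof techniques}\label{sec:overview}

Except in Section~\ref{sec:sticky}, the target and $R$ are as in Theorem~\ref{thm:upper} or Theorem~\ref{thm:scps}. Thus $\bar R^2\asymp m$, where $m=\min\{\nu,d\}$.

\subsection{Mixing-time upper bound via acceptance probabilities}

Let $Q$ be $Q_h$ or $\frac12(Q_h+Q_{h'})$, where $d^{-3/2}\le h\le h'\le c_h/d$. Let $T$ be the corresponding SPS or SCPS kernel. Define
\[
\tau=\frac1{h^2m},\qquad
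\alpha(u)=\int_{\{D(v)\ge d^{-3}\}}\min\Big\{1,\frac{\pi(v)}{\pi(u)}\Big\}\,Q(u,dv).
\]

\begin{proposition}[Mixing from every point]\label{prop:mix}
Suppose that the following hold for some $\alpha\in(0,1]$.
\begin{enumerate}[label=(A\arabic*)]
\item $\alpha(u)\ge\alpha$ for all $u\in\X$.
\item If $\nu=\infty$, there are constants $D_0,c>0$ such that, whenever $D(u)\le D_0$,
\[
Q\big(u,\{v\in\X:\log\pi(v)-\log\pi(u)\ge ch(d+r^2)\}\big)\ge\alpha .
\]
\end{enumerate}
Then $\nrel\le C\alpha^{-4}\tau$ and $\nmix\le C\alpha^{-7}\tau\log d$.
\end{proposition}

The proof, in Appendix~\ref{app:mix}, rests on the next two lemmas. Let $\mathcal I=\varphi\circ F^{-1}$ be the Gaussian isoperimetric profile. Call $\mathcal B\subseteq\X$ \emph{admissible} if it projects onto $\R^d$ or onto an open ball centered at the origin. Write $\pi_{\mathcal B}$ for $\pi$ conditioned on $\mathcal B$.

\begin{lemma}[Gaussian isoperimetry on the sphere]\label{lem:iso}
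For admissible $\mathcal B$ and Lipschitz $f:\mathbb S^d\to[0,1]$,
\[
\mathcal I\Big(\int f\,d\pi_{\mathcal B}\Big)\le\int\mathcal I(f)\,d\pi_{\mathcal B}+\frac{C}{\sqrt m}\int|\nabla f|\,d\pi_{\mathcal B}.
\]
\end{lemma}

This lemma is proved in Appendix~\ref{app:iso}. As in \citet{MFY}, we avoid laziness by working with $T^2$. Its Dirichlet form is $\mathcal D(g)=\|g\|^2-\|Tg\|^2$.

\begin{lemma}[Conductance profile]\label{lem:cond}
Let $\mathcal B$ be admissible, with $\pi(\mathcal B)\ge\frac34$ and $\alpha(u)\ge\alpha$ on $\mathcal B$. If $g\in L^2(\pi)$ is nonnegative and $\pi(g>0)\le\sigma\le\frac12$, then
\[
\psi(\sigma)\int_{\mathcal B}g^2\,d\pi\le\|g\|\sqrt{\mathcal D(g)},
\qquad\text{where}\quad
\psi(\sigma)^2=c\,\alpha^4\min\Big\{1,\frac{\log(1/\sigma)}{\tau}\Big\}.
\]
\end{lemma}

\subsection{Lower bounds on the acceptance probability}

The three lemmas of this subsection are proved in Appendix~\ref{app:accept}. The anisotropy enters through the cost of the transverse part of a move. Put $K'=K+6L/\sqrt d$.

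\begin{lemma}[Transverse moves]\label{lem:trans}
For all fixed $\ee$, $a\in\R$ and $b\ge0$, with probability at least $\frac14$ over $\omega$,
\begin{equation}\label{eq:trans}
2U(a\ee+b\omega)\le2U(a\ee)+K'b^2.
\end{equation}
\end{lemma}

For $z\ge0$, let $\mathcal G(z)$ be the event that $z\le Z\le z+1$, that $d/2\le|G|^2\le d$, and that \eqref{eq:trans} holds whenever $D'>0$. Since $D'$, $a$ and $b$ are functions of $(Z,|G|)$,
\begin{equation}\label{eq:G}
\mathbb P(\mathcal G(z))\ge c\,e^{-(z+1)^2/2}.
\end{equation}

\begin{lemma}[The bulk, and the rim for SCPS]\label{lem:bulk}
Let $h=c_h/d$.
\begin{enumerate}[label=(\roman*)]
\item For either sampler, fix $D_0>0$. If $D\ge D_0$, then on $\mathcal G(1)$ we have $D'\ge d^{-3}$ and $\pi(v)\ge c\,\pi(u)$, where $c$ depends on $D_0$.
\item For SCPS, there is $D_0>0$ such that the same conclusions hold when $D\le D_0$. If $\nu=\infty$, then in that case also $\log\pi(v)-\log\pi(u)\ge ch(d+r^2)$.
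\end{enumerate}
\end{lemma}

\begin{lemma}[The north pole for SPS]\label{lem:pole}
Let $d^{-3/2}\le h\le c_h/d$ and $\eta=(K-K_*)_++6L/\sqrt d$. There are constants $q_0,C_1>0$ and, for each $\xi\in(0,1]$, constants $B\ge1$ and $D_0>0$ with the following property. Suppose that $D\le D_0$, that $\mathcal G(z)$ occurs with $B\le z\le d^{3/4}$, and that at least one of the following holds:
\[
{\rm(a)}\ \ q<q_0,\qquad
{\rm(b)}\ \ z\ge\frac{\eta hd}{ks},\qquad
{\rm(c)}\ \ z^2\ge2(1+\xi)(1+C_1\eta)\,d\Lambda(\eta).
\]
Then $D'\ge d^{-3}$ and
\begin{equation}\label{eq:gain}
\log\frac{\pi(v)}{\pi(u)}\ge c\,\big(d+r^2\mathbf 1_{\{\nu=\infty\}}\big)\min\Big\{1,\frac{hz}{s}\Big\}.
\end{equation}
\end{lemma}

\subsection{A point of low acceptance}\label{sec:sticky}

The last ingredient is a converse to Lemma~\ref{lem:pole}(c). It is proved in Appendix~\ref{app:sticky}.

\begin{proposition}[A trap for every tuning]\label{prop:sticky}
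For every $\xi\in(0,1)$ there is $\eta_0\in(0,1]$, depending only on $\xi,L,\gamma$, such that the following holds. Let $\bar\pi$ be elliptical with $K>K_*$, and put $\eta=\min\{K-K_*,\eta_0\}$. For all $R,h>0$, there is a point on a longest axis of $\bar\pi$ from which SPS moves with probability at most $Ce^{-(1-\xi)d\Lambda(\eta)}$.
\end{proposition}

For $R\asymp\sqrt d$, $h\asymp1/d$ and fixed $K>K_*$, this point is at distance of order $d$ from the mode. Typical points are at distance of order $\sqrt d$.

\section{Discussion and Future Directions}\label{sec:discussion}

Uniform ergodicity of SPS is a condition on the decay of the tails. A polynomial rate also requires a condition on their shape, and \eqref{eq:Kstar} gives the exact trade-off between the two for elliptical targets. The obstruction disappears if the observer is moved into the sphere or if a second step size is added.

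Several questions remain open. We determine the leading constant in $\log\nmix$ only as $K\downarrow K_*$. The threshold is sharp for each elliptical target, and hence for the class in Definition~\ref{def:target}, but we do not claim that every non-elliptical target with $K>K_*$ is slow. We also do not know whether the logarithm in $\mathcal O(d\log d)$ is necessary, or how much of the lower bound on $\nabla^2U$ is needed for SCPS.

\begin{thebibliography}{99}

\bibitem[Andrieu et~al.(2024)]{ALPW}
C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34, 2024.

\bibitem[Bakry and Ledoux(1996)]{BL}
D.~Bakry and M.~Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 1996.

\bibitem[Bobkov(1997)]{Bobkov}
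S.~G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Ann. Probab.} 25, 1997.

\bibitem[Borell(1975)]{Borell}
C.~Borell. Convex set functions in $d$-space. \emph{Period. Math. Hungar.} 6, 1975.

\bibitem[Bre\v{s}ar and Mijatovi\'c(2026)]{BM}
M.~Bre\v{s}ar and A.~Mijatovi\'c. Diffeomorphic Markov chain Monte Carlo: fast mixing for heavy-tailed distributions. arXiv:2608.04284, 2026.

\bibitem[Caffarelli(2000)]{Caf}
L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.

\bibitem[Chen et~al.(2020)]{CDWY}
Y.~Chen, R.~Dwivedi, M.~J. Wainwright and B.~Yu. Fast mixing of Metropolized Hamiltonian Monte Carlo: benefits of multi-step gradients. \emph{J. Mach. Learn. Res.} 21, 2020.

\bibitem[Goel et~al.(2006)]{GMT}
S.~Goel, R.~Montenegro and P.~Tetali. Mixing time bounds via the spectral profile. \emph{Electron. J. Probab.} 11, 2006.

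\bibitem[Grazzi et~al.(2026a)]{GLRY}
S.~Grazzi, S.~Liu, G.~O. Roberts and J.~Yang. Sub-Cauchy sampling: escaping the dark side of the moon. arXiv:2601.11066, 2026.

\bibitem[Grazzi et~al.(2026b)]{GLR}
S.~Grazzi, S.~Livingstone and L.~Riou-Durand. On randomized step sizes in Metropolis--Hastings algorithms. arXiv:2601.19710, 2026.

\bibitem[Kinderman and Monahan(1977)]{KM}
A.~J. Kinderman and J.~F. Monahan. Computer generation of random variables using the ratio of uniform deviates. \emph{ACM Trans. Math. Software} 3, 1977.

\bibitem[Lee et~al.(2021)]{LST}
Y.~T. Lee, R.~Shen and K.~Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. \emph{NeurIPS}, 2021.

\bibitem[Lov\'asz and Simonovits(1993)]{LS}
L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 1993.

\bibitem[Milinanni et~al.(2026)]{MFY}
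F.~Milinanni, T.~Farghly and J.~Yang. Rapid mixing of stereographic MCMC for heavy-tailed sampling. arXiv:2610.18513, 2026.

\bibitem[Qin(2026)]{Qin}
Q.~Qin. A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847, 2026.

\bibitem[Roberts and Tweedie(1996)]{RT}
G.~O. Roberts and R.~L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. \emph{Biometrika} 83, 1996.

\bibitem[Waagepetersen et~al.(2026)]{WARY}
A.~Waagepetersen, S.~Agrawal, G.~O. Roberts and J.~Yang. Beyond optimal scaling: adaptive high-dimensional sub-Cauchy sampling via geometry matching. arXiv:2612.18524, 2026.

\bibitem[Yang et~al.(2024)]{YLR}
J.~Yang, K.~{\L}atuszy\'nski and G.~O. Roberts. Stereographic Markov chain Monte Carlo. \emph{Ann. Statist.} 52, 2024.

\end{thebibliography}

\appendix

\section{Proofs of Main Results}\label{app:proofs}

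\subsection{Proofs of the mixing-time theorems}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\xi\in(0,1]$, take $\eta,B,D_0$ from Lemma~\ref{lem:pole}, and set
\[
z=B+\sqrt{2(1+\xi)(1+C_1\eta)d\Lambda(\eta)},\qquad \alpha_1=c\,e^{-(z+1)^2/2}.
\]
Then $z^2\le C(1+d\Lambda_K)\le Cd$. For small $c$, \eqref{eq:G} and Lemmas~\ref{lem:bulk}(i) and~\ref{lem:pole}(c) give (A1) and (A2) with $\alpha=\alpha_1$. Since $\tau\asymp d$, part (i) follows from Proposition~\ref{prop:mix} on taking $\xi=1$.

For (ii) we need a bound that is linear in $1/\alpha_1$. Let $K\le K_*+\eta_0$, so that $\eta\le2\eta_0$ for large $d$. We take $\eta_0\le D_0$ sufficiently small; the constants below do not depend on it. Define
\[
\mathcal C=\{u\in\X:w>0,\ s\le\sqrt{\eta_0}/z\}\subseteq\{D\le D_0\},\qquad \mathcal B=\X\setminus\mathcal C .
\]

\textbf{Inside the cap.} For $u\in\mathcal C$, the right side of \eqref{eq:gain} is at least $c\min\{d,z^2/\sqrt{\eta_0}\}$. This exceeds $\log(8/\alpha_1)$, because $\log(8/\alpha_1)\le Cz^2\le C(1+d\eta_0^3)$. Hence
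\[
\mathcal A_u=\{v:\pi(v)\ge8\pi(u)/\alpha_1\}\qquad\text{satisfies}\qquad Q(u,\mathcal A_u)\ge\alpha_1,
\]
and every proposal in $\mathcal A_u$ is accepted. By reversibility,
\[
\mathcal D(g)=\iint\big(g(u)-Tg(v)\big)^2\,\pi(du)T(u,dv).
\]
Integrate $g(u)^2\le2(g(u)-Tg(v))^2+2(Tg(v))^2$ against $\pi(du)Q(u,dv)$ over $u\in\mathcal C$ and $v\in\mathcal A_u$. In the last term, use $\pi(u)\le\alpha_1\pi(v)/8$, the symmetry of $Q$, and $\|Tg\|\le\|g\|$. This gives
\begin{equation}\label{eq:hardy}
\int_{\mathcal C}g^2\,d\pi\le\frac2{\alpha_1}\mathcal D(g)+\frac14\|g\|^2 .
\end{equation}
The choice $g=1$ shows that $\pi(\mathcal B)\ge\frac34$.

\textbf{Outside the cap.} If $u\in\mathcal B$ and $D\le D_0$, then Lemma~\ref{lem:pole}(b) applies with $B+C\sqrt{\eta_0}\,z$ in place of $z$. Together with Lemma~\ref{lem:bulk}(i), this gives $\alpha(u)\ge\alpha_0:=c\,e^{-C\eta_0z^2}$ on $\mathcal B$. For small $\eta_0$ we have $\alpha_0^{-4}\le C/\alpha_1$. By Lemma~\ref{lem:cond}, every $g\ge0$ with $\pi(g>0)\le\frac12$ therefore satisfies
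\[
\int_{\mathcal B}g^2\,d\pi\le\frac14\|g\|^2+\frac{Cd}{\alpha_1}\mathcal D(g).
\]
Adding \eqref{eq:hardy} yields $\|g\|^2\le Cd\,\mathcal D(g)/\alpha_1$. Apply this to the positive and negative parts of a function minus its median. It follows that $T^2$ has spectral gap at least $c\alpha_1/d$, so $\nrel\le Cd/\alpha_1$.

\textbf{The mixing time.} By (A1), with probability at least $\frac78$ the chain accepts a proposal in $\{D\ge d^{-3}\}$ within $C/\alpha_1$ steps. Condition on the first time this happens and on the earlier states. By \eqref{eq:Q}, the new state has density at most $h^{-d}/\alpha_1$. By Lemma~\ref{lem:energy} below, its density relative to $\pi$ is at most $\exp(d^C)$. A further $d^C\nrel$ steps bring its law within $\frac18$ of $\pi$. Thus $\nmix\le d^C/\alpha_1$.

Finally, take $\eta_0$ so small that $C_1\eta\le\xi$. The inequality $(t+t')^i\le(1+\xi)t^i+C(t')^i$ for $t,t'\ge0$ and $i=2,3$ gives
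\[
\tfrac12(z+1)^2\le(1+\xi)^4d\Lambda_K+C.
\]
Since $\xi$ is arbitrary, (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $u_0$ and $\bar\alpha=Ce^{-(1-\xi)d\Lambda(\eta)}$ be the point and the bound in Proposition~\ref{prop:sticky}. After $j$ steps, the chain started at $u_0$ is still there with probability at least $1-j\bar\alpha$. Since $\pi$ has no atoms, $\nmix\ge3/(4\bar\alpha)$.

The probability of moving is continuous in $u$. It is therefore at most $2\bar\alpha$ on a neighborhood $A$ of $u_0$ with $0<\pi(A)\le\frac12$. The test function $\mathbf 1_A-\pi(A)$ gives $1/\nrel\le4\bar\alpha$. This proves (ii). For (i), take $\xi=\frac12$ and note that $\eta\ge\eta_0(K-K_*)/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scps}]
Lemma~\ref{lem:bulk} and \eqref{eq:G} give (A1) and (A2) with $\alpha\ge c$. Apply Proposition~\ref{prop:mix} with $\tau\asymp d^2/m$.
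\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Use Lemma~\ref{lem:pole} with $\xi=1$, and let $c_1>0$ be small. We distinguish three regions.
\begin{itemize}
\item If $D\ge D_0$, Lemma~\ref{lem:bulk}(i) applies to the larger step size.
\item If $D\le c_1/d$, the larger step size gives $\lambda\ge\lambda_1\ge c/(dD)$ on $\mathcal G(B)$. So alternative (a) holds when $c_1$ is small.
\item If $c_1/d<D\le D_0$, then $s\ge\sqrt{c_1/d}$. For the step size $d^{-3/2}$, alternative (b) holds with a constant $z$.
\end{itemize}
Hence the mixture satisfies (A1) and (A2) with $\alpha\ge c$ and $h=d^{-3/2}$. Apply Proposition~\ref{prop:mix} with $\tau\asymp d^2$.
\end{proof}

\subsection{Proofs of the conductance and mixing bounds}\label{app:mix}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Put $\delta=\alpha h/2$. Let $u,u'\in\mathcal B$ satisfy $\dist(u,u')\le\delta$ and $\pi(u)\ge\pi(u')$. As in \citet{ALPW}, both $T(u,\cdot)$ and $T(u',\cdot)$ dominate the measure on $\X$ with density
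\[
\min\{Q(u,v),Q(u',v)\}\min\{1,\pi(v)/\pi(u)\}.
\]
By \eqref{eq:Q}, its mass is at least $\alpha-\delta/h=\alpha/2$. Hence $\|T^2(u,\cdot)-T^2(u',\cdot)\|_{\rm TV}\le1-\alpha/2$.

Let $\pi(A)\le\sigma$ and $\sigma'=\pi(A\cap\mathcal B)$. Define
\[
S_1=\{u\in\mathcal B\cap A:T^2(u,A^c)<\alpha/4\},\qquad
S_2=\{u\in\mathcal B\setminus A:T^2(u,A)<\alpha/4\},
\]
and $S_3=\mathcal B\setminus(S_1\cup S_2)$. By the previous paragraph, $\dist(S_1,S_2)\ge\delta$. By reversibility, $\int_AT^2(u,A^c)\,\pi(du)\ge\alpha\pi(S_3)/8$.

Suppose that $\pi(S_3)<\sigma'/4$. Since $\pi(\mathcal B\setminus A)\ge\frac14\ge\sigma'/2$, both $S_1$ and $S_2$ have measure at least $\sigma'/4$. Apply Lemma~\ref{lem:iso} to $f=\min\{1,\dist(\cdot,S_1)/\delta\}$. Both $\mathcal I(f)$ and $\nabla f$ vanish almost everywhere on $S_1\cup S_2$, and $\delta\sqrt m\le C$. Therefore
\[
c\,\sigma'\sqrt{\log(1/\sigma)}\le\mathcal I(\sigma'/4)\le\frac{C\pi(S_3)}{\delta\sqrt m}.
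\]
Whether or not $\pi(S_3)<\sigma'/4$, we obtain $\int_AT^2(u,A^c)\,\pi(du)\ge\sqrt2\,\psi(\sigma)\pi(A\cap\mathcal B)$, provided the constant in $\psi$ is small. Apply this to $A=\{g^2>t\}$, integrate over $t>0$, and use the Cauchy--Schwarz inequality:
\[
\sqrt2\,\psi(\sigma)\int_{\mathcal B}g^2\,d\pi
\le\frac12\iint|g(u)^2-g(v)^2|\,\pi(du)T^2(u,dv)\le\|g\|\sqrt{2\mathcal D(g)}.\qedhere
\]
\end{proof}

\begin{lemma}[Size of the density]\label{lem:energy}
Let $\mathcal E(u)=\log(\sup\pi/\pi(u))$. Then $\pi(u)\ge c\,e^{-\mathcal E(u)}$, and
\[
\mathcal E\le Cd\log(C/D)\quad(\nu<\infty),\qquad
\mathcal E\le C(d+r^2)\le Cd/D^2\quad(\nu=\infty).
\]
\end{lemma}

\begin{proof}
The volume of $\mathbb S^d$ is bounded in $d$, so $\sup\pi\ge c$. By \eqref{eq:proj}, $\pi$ is proportional to $\tilde\pi=(1-pw)D^{-(d+1)}\bar\pi(x)/\bar\pi(0)$. We bound $\tilde\pi$ using \eqref{eq:depth}.

If $\nu<\infty$, then $\nu\le Cd$ and $V^2/\nu\asymp1+r^2/\bar R^2$. This quantity is of order $D^{-2}$ for SCPS and $D^{-1}$ for SPS. Hence $\tilde\pi\le C^dD^{\nu-1}\le C^d$ for SCPS, and $\tilde\pi\le C^dD^{(\nu-d)/2}\le C^d$ for SPS. In both cases $\tilde\pi\ge(D/C)^{Cd}$. If $\nu=\infty$, then
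\[
2^{-d}e^{-Lr^2/2}\le\tilde\pi\le2e^{-r^2/2}(1+r^2/\bar R^2)^{d+1}\le C^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Note that $d\le C/h\le C\tau\le d^C$. Lemma~\ref{lem:cond} with $\mathcal B=\X$ gives $\mathcal D(g)\ge\psi(\sigma)^2\|g\|^2$. Splitting a function at its median yields $\nrel\le C\alpha^{-4}\tau$. For the mixing time we proceed in three steps.

\textbf{Step 1: reaching a region of moderate density.} From any point, one step leads into $\{D\ge d^{-3}\}$ with probability at least $\alpha$. On this set, $\mathcal E\le Cd\log d$ if $\nu<\infty$, and $\mathcal E\le d^C$ if $\nu=\infty$. In the second case we use a drift estimate. A proposal that raises $\mathcal E$ by $t>0$ is accepted with probability $e^{-t}$, so such proposals add at most $1$ to $\mathcal E$ in expectation. By (A2) and Lemma~\ref{lem:energy}, and since $h\mathcal E\le C$ on $\{D>D_0\}$,
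\[
T\mathcal E\le(1-c\alpha h)\mathcal E+C.
\]
After $C\log d/(\alpha h)$ further steps, the mean of $\mathcal E$ is at most $C/(\alpha h)$. Put $H=C\alpha^{-1}\tau\log d$. In both cases there is $j_1\le H$ such that, from any start, the chain is in $\{\mathcal E\le H\}$ at time $j_1$ with probability at least $\alpha/2$.

\textbf{Step 2: obtaining a bounded density.} Let $\mathcal E(u)\le H$. Let $\mu_u$ be the probability measure on $\X$ proportional to $\min\{1,\pi(v)/\pi(u)\}Q(u,dv)$. Then $T(u,\cdot)\ge\alpha\mu_u$, and
\[
\frac{d\mu_u}{d\pi}\le\frac{h^{-d}}{\alpha\pi(u)}\le e^{CH}.
\]

\textbf{Step 3: decay in $L^2$.} Let $f_j$ be the density of $\mu_uT^j$ relative to $\pi$, and put $M_j=\|f_j\|^2$. Suppose that $M_j\ge8$. The function $g=(f_j-M_j/4)_+$ satisfies $\pi(g>0)\le4/M_j$. Since $g^2\ge f_j^2-M_jf_j/2$, it also satisfies $\|g\|^2\ge M_j/2$. Hence
\[
M_j-M_{j+1}=\mathcal D(f_j)\ge\mathcal D(g)\ge c\,\alpha^4\min\Big\{1,\frac{\log M_j}{\tau}\Big\}M_j .
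\]
As $\log M_0\le CH$, we have $M_j<8$ after $C\alpha^{-4}(H+\tau\log\tau)$ steps. After $C\nrel$ more steps, $\mu_uT^j$ is within $\frac14$ of $\pi$.

The three steps give $j_*\le C\alpha^{-5}\tau\log d$ with the following property. For every $u$, the measure $T^{j_*}(u,\cdot)$ dominates $\alpha^2/2$ times a probability measure within $\frac14$ of $\pi$. Any two such probability measures overlap by at least $\frac12$. So $T^{j_*}$ contracts total variation by the factor $1-\alpha^2/4$, and $\nmix\le C\alpha^{-2}j_*$.
\end{proof}

\subsection{Proofs of the acceptance bounds}\label{app:accept}

\begin{proof}[Proof of Lemma~\ref{lem:trans}]
For $t\in\ee^\perp\cong\R^{d-1}$, let $g(t)=U(a\ee+t)-U(a\ee)-\langle\nabla U(a\ee),t\rangle$. Then $\Delta g\le Kd$, so $g(t)-Kd|t|^2/(2(d-1))$ is superharmonic and vanishes at $0$. Hence $2\,\E g(b\omega)\le Kdb^2/(d-1)$.

The gradient of $\omega\mapsto g(b\omega)$ has norm at most $Lb^2$. By the Poincar\'e inequality on $\mathbb S^{d-2}$, its variance is at most $L^2b^4/(d-2)$. By Chebyshev's inequality, with probability at least $\frac34$,
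\[
2g(b\omega)\le\Big(\frac{Kd}{d-1}+\frac{4L}{\sqrt{d-2}}\Big)b^2\le K'b^2 .
\]
By symmetry, $\langle\nabla U(a\ee),\omega\rangle\le0$ with probability at least $\frac12$. The two events hold together with probability at least $\frac14$.
\end{proof}

For the radial part of a move we use the following bounds, valid for $0\le a\le r$:
\begin{equation}\label{eq:radial}
2U(x)-2U(a\ee)\ge r^2-a^2,\qquad V(x)\ge r,\qquad
\frac{V(a\ee)}{V(x)}\le\frac ar+\Big(1-\frac ar\Big)\frac{\sqrt\nu}{r}.
\end{equation}
The first two follow from $\nabla^2U\succeq I$, and the third from the convexity of $V$. We write $P=(a^2+K'b^2)/r^2$.

\begin{proof}[Proof of Lemma~\ref{lem:bulk}]
On $\mathcal G(1)$ we have $N-1\le Ch$, so $|D'-D|\le Ch$ by \eqref{eq:Dprime}.

(i) Here $D'\ge D_0/2$, and \eqref{eq:ab} gives $r\le C\sqrt m$, $|a-r|\le C\sqrt m/d$ and $b^2\le Cm/d$. By \eqref{eq:trans} and $|\nabla U(x)|\le L|x|$, we get $U(y)-U(x)\le Cm/d$. Now $-\log\bar\pi$ is an increasing function of $U$ with slope at most $2d/m$, so $\bar\pi(y)\ge c\,\bar\pi(x)$. The Jacobian in \eqref{eq:proj} changes by a factor of at least $q^{d+1}D'/2\ge c$.

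(ii) Since $p<1$ is fixed and $-D_0\le w\le p$, we have $s\ge c$, uniformly in $D_0\le\frac12$. For small $D_0$, \eqref{eq:Dprime} gives $ch\le D'-D\le Ch$. Thus $D'\ge d^{-3}$ and $\lambda\asymp h/D$. The factor $1-pw$ does not decrease, so the Jacobian changes by a factor of at least $q^{d+1}$. By \eqref{eq:ab},
\[
a/r=q(1+\mathcal O(h)),\qquad b^2/r^2\le Cq^2h .
\]
For small $D_0$ we have $1+Ch\le1+\lambda=1/q$. Hence $0\le a\le r$ and $P\le q$.

Let $\nu<\infty$. Then $\sqrt\nu/r\le CD$ and $1-a/r\le q\lambda+Cqh\le Cqh/D$. By \eqref{eq:trans} and \eqref{eq:radial}, $V(y)^2\le q^2(1+Ch)V(x)^2$. Therefore
\[
\pi(v)/\pi(u)\ge(1+Ch)^{-(d+\nu)/2}q^{1-\nu}\ge c .
\]

Let $\nu=\infty$. Then $r^2\ge cd/D^2$. By \eqref{eq:trans} and \eqref{eq:radial}, for small $D_0$,
\[
\log\frac{\pi(v)}{\pi(u)}\ge\frac{r^2}2(1-q)-(d+1)\lambda
=(1-q)\Big(\frac{r^2}2-\frac{(d+1)D'}{D}\Big)\ge(1-q)\frac{d+r^2}{4}.
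\]
It remains to note that $1-q=(D'-D)/D'\ge ch$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pole}]
Take $D_0\le\frac12$, so that $w\ge\frac12$ and $D\le s^2\le2D$. The constants $C$ in this proof do not depend on $\xi$, $B$ or $D_0$. On $\mathcal G(z)$ we have $N\le2$ and $\lambda_1,\lambda_2>0$, so $q<1$. Moreover,
\[
D'\ge\vartheta w\ge ch^2d\ge d^{-3},\qquad
\lambda_2\ge\frac{hz}{2s},\qquad
|y|^2\le qr^2,\qquad r^2\ge\frac{cd}{D}.
\]

\textbf{Case $q<q_0$.} If $\nu<\infty$, then $V(\cdot)^2\asymp\bar R^2+|\cdot|^2$. By \eqref{eq:id2}, $V(y)^2/V(x)^2\le Cq\le\frac12q^{1-k}$ when $q_0$ is small. By \eqref{eq:ratio}, the logarithm of the ratio is at least $cd$. If $\nu=\infty$, take $q_0=1/(2L)$. The logarithm is then at least $r^2/4-d\log(2/D)$, which exceeds $(d+r^2)/8$ for small $D_0$. This proves \eqref{eq:gain}.

\textbf{Case $q\ge q_0$.} Now (b) or (c) holds. Put $\zeta=\lambda-w\beta$. By \eqref{eq:defs}, $\lambda_1\ge w\beta$. Hence $\zeta\ge\lambda_2$ and $\beta\le2\lambda\le2/q_0$.

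We first reduce the claim to a scalar inequality. By \eqref{eq:ab}, $a/r=q(s+hZw)/(Ns)$. Since $w/s\le s/D$, this gives $q/N\le a/r\le q(1+\lambda_2)\le1$. Hence $1-a/r\le(1-q)+\vartheta\le2\lambda$. If $\nu<\infty$, then $\sqrt\nu/r\le Cs$, so \eqref{eq:trans} and \eqref{eq:radial} give
\[
V(y)^2/V(x)^2\le P+Cs\lambda .
\]
If $\nu=\infty$, in which case $k=1$, they give
\[
\log\frac{\pi(v)}{\pi(u)}\ge\frac{r^2}2(1-P)-d\lambda\ge\frac{r^2}2(1-P-Cs\lambda).
\]
By \eqref{eq:ratio} and $\zeta\ge hz/(2s)$, in both cases it suffices to prove that
\begin{equation}\label{eq:scalar}
q^{1-k}-P-Cs\lambda\ge c\zeta .
\end{equation}

By \eqref{eq:id2} and $K'\le1+k+\eta$, we have $P\le q+(k+\eta)q^2\beta(1+D)$. The binomial series gives $q^{-k}=(1-q\lambda)^{-k}\ge1+kq\lambda+\chi q^2\lambda^2$. Also $q\lambda^2=\lambda^2/(1+\lambda)$ increases with $\lambda$, so it is at least $w^2\beta^2/(1+\beta)$. Substitute $\lambda=\beta-D\beta+\zeta$ and use $D\le s$. The terms $k\beta$ cancel, and
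\begin{equation}\label{eq:bracket}
q^{1-k}-P-Cs\lambda\ge q^2\big[k\zeta-\Upsilon-Cs(\beta+\zeta)\big],
\qquad \Upsilon=\eta\beta-\chi\frac{w^2\beta^2}{1+\beta}.
\end{equation}
By \eqref{eq:id1}, $s\beta\le hd\,\zeta/(2z)$. Hence $s(\beta+\zeta)\le(c_h/B+\sqrt{2D_0})\zeta$.

We claim that $\Upsilon\le(1-\xi/4)k\zeta$. Under (b), this follows from
\[
\Upsilon\le\eta\beta\le\frac{\eta hd}{2zs}\zeta\le\frac{k\zeta}2.
\]
Under (c), we may assume $\Upsilon>0$. Since $\beta\le2/q_0$, this forces $\beta\le C_1\eta$, where $C_1=4(1+2/q_0)/\chi$. Apply the first equality of \eqref{eq:max} with $\chi w^2/(1+C_1\eta)$ in place of $\chi$:
\[
\Upsilon\le\frac{2k}{w}\sqrt{2(1+C_1\eta)\Lambda(\eta)\beta}.
\]
On the other hand, \eqref{eq:id1} gives $\zeta\ge\lambda_2\ge2wz\sqrt{\beta/d}$. By (c), $\Upsilon\le k\zeta/(w^2\sqrt{1+\xi})$, which proves the claim for small $D_0$.

For large $B$ and small $D_0$, the bracket in \eqref{eq:bracket} is therefore at least $k\xi\zeta/8$. Since $q\ge q_0$, this proves \eqref{eq:scalar}.
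\end{proof}

\subsection{Proofs for the trap}\label{app:sticky}

\begin{proof}[Proof of Proposition~\ref{prop:sticky}]
In this proof, $c$, $C$ and $\mathcal O(\cdot)$ depend only on $L$ and $\gamma$. We choose $\epsilon>0$ small in terms of $\xi$, and then $\eta_0$ small in terms of $\epsilon$.

Let $\ee$ be a unit vector with $\Sigma\ee=\ee$, and consider a point $u=(s\ee,w)$ with $0\le w<1$. Put $\hat K=\omega^\top\Sigma^{-1}\omega$. Then $2U(x)=r^2$ and $2U(y)=|y|^2+(\hat K-1)b^2$. By \eqref{eq:id2},
\begin{equation}\label{eq:Phat}
2U(y)-2U(x)=(r^2+\bar R^2)(\hat P-1),\qquad \hat P=q+(\hat K-1)q^2\beta .
\end{equation}
For $\nu<\infty$, this reads
\begin{equation}\label{eq:mu}
\frac{V(y)^2}{V(x)^2}=1+\mu(\hat P-1),\qquad \mu=\frac{r^2+\bar R^2}{r^2+\nu}\le1+D .
\end{equation}

\textbf{The typical event.} Consider the event
\[
Z^2\le2(1-\xi)d\Lambda(\eta),\qquad
\big||G|^2/d-1\big|\le\epsilon,\qquad
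\hat K\ge K_*+(1-\epsilon)\eta .
\]
The variable $\hat K$ is a $2L$-Lipschitz function of $\omega$ with mean $(Kd-1)/(d-1)\ge K_*+\eta$. By Gaussian tail bounds and concentration on the sphere, the event fails with probability at most
\[
2e^{-(1-\xi)d\Lambda(\eta)}+Ce^{-c\epsilon^2\eta^2d}\le Ce^{-(1-\xi)d\Lambda(\eta)}.
\]
It suffices to choose $w$ so that $\pi(v)/\pi(u)\le e^{-c\epsilon\eta^2d}$ on this event, because $c\epsilon\eta^2\ge\Lambda(\eta)$ for small $\eta_0$.

From now on we work on this event. Put $\vartheta_0=1-(1+h^2d)^{-1/2}$ and $\beta_*=\eta/(3\chi)$. We have $Z^2/|G|^2\le C\eta^3$, so $N^2-1=(1+\mathcal O(\epsilon))h^2d$. The function $t\mapsto1-(1+t)^{-1/2}$ is increasing and concave and vanishes at $0$. Hence $\vartheta=(1+\mathcal O(\epsilon))\vartheta_0$, uniformly in $h$. By \eqref{eq:id1} and \eqref{eq:max},
\begin{equation}\label{eq:l2}
k|\lambda_2|\le\sqrt{\frac{1-\xi}{1-\epsilon}}\;2k\sqrt{2\Lambda(\eta)\beta}
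\le\Big(1-\frac\xi3\Big)\frac23\,\eta\sqrt{\beta\beta_*}.
\end{equation}
Define $w_*\in(0,1)$ by $\vartheta_0w_*/(1-w_*)=\beta_*$.

\textbf{Case 1: $\bar R^2\le\nu$ or $1-w_*\le\epsilon\eta$.} Take $w=w_*$, so that $\lambda_1=(1+\mathcal O(\epsilon))\beta_*\le1$. Since $\vartheta/D=\vartheta+\lambda_1$,
\[
\frac{\vartheta(1-\vartheta/2)}{D}=\lambda_1+\vartheta\Big(1-\frac{\vartheta+\lambda_1}{2}\Big)\in[\lambda_1,2].
\]
By \eqref{eq:defs}, $(1-C\eta^3)\lambda_1\le\beta\le2$. In particular, $\beta_*\le(1+C\epsilon)\beta$. By \eqref{eq:l2}, $|\lambda_2|\le C\eta^{3/2}$, so $\lambda=(1+\mathcal O(\epsilon))\beta_*$. Expanding $q^{-k}=(1-q\lambda)^{-k}$, and using \eqref{eq:l2} and $\chi\beta_*^2=\eta\beta_*/3$, we obtain
\begin{align*}
q^{-2}\big(\hat P-q^{1-k}\big)
&=(\hat K-1)\beta-k\lambda-\chi\lambda^2+\mathcal O(\eta^3)\\
&\ge k(\beta-\lambda_1)+(1-\epsilon)\eta\beta-k|\lambda_2|-\tfrac13\eta\beta_*-C\epsilon\eta^2\\
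&\ge\eta\beta\Big[1-\tfrac23\big(1-\tfrac\xi3\big)-\tfrac13-C\epsilon\Big]\ge c\xi\eta^2 .
\end{align*}
Thus
\begin{equation}\label{eq:P0}
\hat P\ge P_0:=q^{1-k}+c\xi\eta^2 .
\end{equation}

If $\nu=\infty$, then $\hat P\ge1$. By \eqref{eq:ratio} and \eqref{eq:Phat}, $\pi(v)/\pi(u)\le q^d\le e^{-c\eta d}$.

If $\nu<\infty$, then $k<1$ and $1-q^{1-k}\asymp\eta$, so $0\le1-P_0\le C\eta$. The hypothesis of this case gives $\mu\le1+\epsilon\eta$. By \eqref{eq:mu},
\[
V(y)^2/V(x)^2\ge1-\mu(1-P_0)\ge P_0-C\epsilon\eta^2\ge q^{1-k}(1+c\xi\eta^2).
\]
By \eqref{eq:ratio}, $\pi(v)/\pi(u)\le e^{-c\xi\eta^2d}$.

\textbf{Case 2: $\bar R^2>\nu$ and $1-w_*>\epsilon\eta$.} Here $\nu<\infty$, and the definition of $w_*$ gives $\vartheta_0\ge c\epsilon\eta^2$. Take $w=0$, so that $D=1$ and $\lambda=\lambda_2$. By \eqref{eq:defs}, $c\epsilon\eta^2\le\vartheta/4\le\beta\le\frac12$. By \eqref{eq:l2},
\[
|\lambda|\le C\eta^{3/2}\sqrt\beta\le C\sqrt{\eta/\epsilon}\,\beta\le\epsilon\beta.
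\]
Hence $\hat P-1=q[(\hat K-1)q\beta-\lambda]\ge k\beta/2$. Since $\mu\ge1$ and $\nu>d$,
\[
\frac{\pi(v)}{\pi(u)}\le(1-\epsilon\beta)^{-d}(1+k\beta/2)^{-d}\le e^{-c\beta d}\le e^{-c\epsilon\eta^2d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:skew}]
Constants here may depend on $\theta$ and $x_0$. Write $t_-=\max\{-t,0\}$, and let $2U_0(x)=|x|^2+\theta^2\sum_i(x_i)_-^2$. Since $-\log F(t)=\frac12t_-^2+\mathcal O(\log(2+|t|))$,
\[
-\log\bar\pi(x)=U_0(x)+\mathcal O(d+\sqrt d\,|x|).
\]
Let $\ee$ be the first coordinate vector and put $\hat K=2U_0(\omega)$. This is a Lipschitz function of $\omega$ with mean $1+\theta^2/2>2$. Moreover, $2U_0(r\ee)=r^2$ and $2U_0(y)\ge|y|^2+(\hat K-1)b^2$.

Case 1 of the preceding proof therefore applies to $U_0$, with $\nu=\infty$, $\xi=\frac12$ and a fixed $\eta>0$, and with ``$\ge$'' in \eqref{eq:Phat}. Since $\vartheta_0\asymp1/d$, the chosen point has $D\asymp1/d$ and $r\asymp d$. Outside an event of probability $Ce^{-cd}$, we have $q\le1$, $|y|\le r$ and, by \eqref{eq:P0}, $U_0(y)-U_0(x)\ge cd^2$. The error term above is $\mathcal O(d^{3/2})$, so $\pi(v)/\pi(u)\le e^{-cd^2}$. The chain thus moves with probability at most $Ce^{-cd}$, and we conclude as in the proof of Theorem~\ref{thm:lower}.
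\end{proof}

\section{Gaussian Isoperimetric Inequalities}\label{app:iso}

We use the following known inequality. Let $\mu\propto e^{-W}$ be a probability measure on an open convex subset of a Euclidean space, with $\nabla^2W\succeq\theta I$ for some $\theta>0$. Then every locally Lipschitz $f$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:bobkov}
\mathcal I\Big(\int f\,d\mu\Big)\le\int\mathcal I(f)\,d\mu+\theta^{-1/2}\int|\nabla f|\,d\mu .
\end{equation}
This follows from the Gaussian inequality of \citet{Bobkov} and the contraction theorem of \citet{Caf}; see also \citet{BL}.

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Let $O\subseteq\R^d$ be the projection of $\mathcal B$. It is open and convex.

\textbf{The inverse projection.} For $x\in\R^d$ and $t>0$, put $Y=(tx,-\bar Rt)$ and $\phi=\bar Rt/|Y|$. The point of $\X$ that projects to $x$ is
\[
u(Y)=(0,p)+\ell(\phi)\frac{Y}{|Y|},\qquad \ell(\phi)=p\phi+\sqrt{1-p^2+p^2\phi^2}.
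\]
Indeed, this point has norm $1$ and satisfies \eqref{eq:proj}. Since $\ell\le2$ and $|\ell'|\le2$, the differential of $Y\mapsto u(Y)$ has norm at most $4/|Y|$.

If $\nu=\infty$, take $t=1$. The map $x\mapsto u$ is then $(4/\bar R)$-Lipschitz, and the lemma follows from \eqref{eq:bobkov} with $\theta=1$.

\textbf{The lifted measure.} Let $\nu<\infty$ and $n=d+\nu$. The function $\varsigma(y,t)=tV(y/t)$ is the perspective of $V$, so it is convex for $t>0$. Let $\mu$ have density proportional to $t^{\nu-1}e^{-\varsigma^2/2}$ on the convex set
\[
\Omega=\{(y,t):t>0,\ y/t\in O,\ \varsigma(y,t)<\sqrt n\}.
\]
In the coordinates $x=y/t$ and $\varsigma$, this density is proportional to $V(x)^{-n}\varsigma^{n-1}e^{-\varsigma^2/2}$. Thus $x$ has the law $\bar\pi$ conditioned on $O$ and is independent of $\varsigma$. The variable $\varsigma^2$ is chi-squared with $n$ degrees of freedom, conditioned to be less than $n$. This event has probability at least $\frac12$, so $\E[1/\varsigma]\le C/\sqrt n$.

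\textbf{Strong convexity.} The function $\frac12\varsigma^2=\frac12\nu t^2+t^2U(y/t)$ is convex. Consider a direction $(\dot y,\dot t)$ and put $g=\dot y-\dot tx$. The second derivative in this direction is
\[
\mathcal H=g^\top\nabla^2U(x)g+2\dot t\langle\nabla U(x),g\rangle+V(x)^2\dot t^2\ge0 .
\]
On $\Omega$ we have $\max\{|x|^2,\nu\}\le V(x)^2\le n/t^2$. Using $|\nabla U(x)|\le L|x|$, we also obtain
\[
\mathcal H\ge\tfrac12|g|^2-2L^2|x|^2\dot t^2\ge\tfrac14|\dot y|^2-3L^2n\,\dot t^2/t^2 .
\]
Let $\epsilon=(\nu-1)/(4L^2n)\in(0,1)$, so that $\mathcal H\ge\epsilon\mathcal H$. The second derivative of the full potential $\frac12\varsigma^2-(\nu-1)\log t$ is therefore at least
\[
\epsilon\mathcal H+(\nu-1)\frac{\dot t^2}{t^2}
\ge\frac\epsilon4|\dot y|^2+\frac{\nu-1}{4}\frac{\dot t^2}{t^2}
\ge\frac\epsilon4\big(|\dot y|^2+\nu\dot t^2\big).
\]
In our regimes $\bar R^2\asymp\nu-1\asymp\nu\asymp m$. Hence the law of $Y=(y,-\bar Rt)$ satisfies \eqref{eq:bobkov} with $\theta=cm/n$.

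\textbf{Conclusion.} Apply \eqref{eq:bobkov} to $f(u(Y))$. The point $u(Y)$ has law $\pi_{\mathcal B}$ and is independent of $\varsigma$. Moreover, $|Y|^2=t^2(|x|^2+\bar R^2)\ge c\varsigma^2$. The gradient term is thus at most
\[
C\sqrt{\frac nm}\;\E[1/\varsigma]\int|\nabla f|\,d\pi_{\mathcal B}\le\frac{C}{\sqrt m}\int|\nabla f|\,d\pi_{\mathcal B}.\qedhere
\]
\end{proof}

\end{document}
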